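# Sharp Uniform Limit Theorems for $f$-Differential Privacy: The Rate $n^{-4/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Central limit theorems and their Edgeworth refinements describe the privacy of $n$ composed algorithms only under conditions on the algorithms. We determine how accurate a limit theorem can be when no condition is imposed. The possible limits of compositions are the infinitely divisible trade-off functions. We prove that the $n$-fold composition of every trade-off function lies within $Cn^{-4/5}$ of such a function in Le Cam distance, where $C$ is an absolute constant, and that the exponent $4/5$ cannot be improved. For symmetric trade-off functions the optimal rate is $1/n$. These results solve Kolmogorov's uniform approximation problem for binary experiments. The answer differs both from the rate $n^{-1/2}$ given by Poissonization and from Arak's optimal rate $n^{-2/3}$ for distribution functions.

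## 1 Introduction

A sensitive dataset is rarely used only once. Training one model may access it thousands of times, and differential privacy [DMNS06] must account for every access. In the framework of $f$-differential privacy ($f$-DP) [DRS22], the guarantee of one step is a trade-off function $f$, and the guarantee of $n$ steps is its tensor power $f^{\otimes n}$. This description is exact but opaque, so it is usually interpreted through a limit theorem.

Dong, Roth and Su [DRS22] showed that, under moment conditions, compositions converge to Gaussian differential privacy (GDP). For pure differential privacy they obtained the rate $1/n$. Bu et al. [BDLS20] applied the Gaussian limit to noisy stochastic gradient descent (SGD).

Zheng, Dong, Long and Su [ZDLS20] refined the limit by an Edgeworth expansion. Their error estimate, $O(n^{-3/2})$, concerns a symmetric $f$ whose log-likelihood ratio admits such an expansion, at type I errors bounded away from 0 and 1. They also observed that the Gaussian limit performs poorly when $f$ is asymmetric. Wang et al. [WGZ+22] later gave finite-sample bounds in terms of moments.

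All these estimates depend on $f$. In applications $f$ changes with $n$, because the noise and the sampling rate are tuned to the number of steps. Section 5 shows that noisy SGD itself can then stay at a constant distance from every Gaussian curve. This leads to the following question.

> *How accurately can a limit theorem describe $n$ compositions, if it must hold for every private algorithm?*

The candidates are known. The limits of sequences $f_n^{\otimes n}$ are the infinitely divisible trade-off functions [LC86, JMS85], which were recently studied as privacy guarantees in [PMK25]. The question therefore asks for the largest possible distance from $f^{\otimes n}$ to this class.

For distribution functions, the corresponding problem was posed by Kolmogorov [Kol56]. After work by many authors, Arak proved that the optimal rate is $n^{-2/3}$ [Ara81, AZ88]. For statistical experiments, the classical approximation replaces $n$ by a Poisson variable. Its error is controlled by the value of additional observations, studied by Le Cam [LC74] and Mammen [Mam86], and Mammen's bound gives $O(n^{-1/2})$. To our knowledge the optimal rate for experiments had not been determined, even for two hypotheses. We prove the following.

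- **Every composition is within $O(n^{-4/5})$ of a limit.** There is no moment, smoothness or symmetry assumption, and the approximation is itself a valid trade-off function. When the composition retains some privacy, the bound also holds uniformly over all type I errors, including 0 and 1.
- **The exponent is optimal.** It is attained by a mechanism that releases one bit.
- **Asymmetry has an intrinsic cost.** Over symmetric trade-off functions, the optimal rate is $1/n$.

The exponent has a simple origin. Suppose the total privacy loss has unit variance and consists of about $\lambda$ equal jumps. Making the number of jumps Poisson inflates the variance, and there are two ways to repair this. Contracting the law about its mean distorts its lattice and costs $\sqrt\lambda/n$. Making a few jumps deterministic preserves the lattice but disturbs the fourth cumulant, and costs $\lambda^{-2}$. The two costs agree at $\lambda=n^{2/5}$. We show that these two repairs suffice for every mechanism and that nothing does better.

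Our errors are additive and our constants are not optimized. The results describe the structure of composition, and they do not replace numerical accountants [GLW21] at very small $\delta$.

Section 2 fixes notation. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 discusses noisy SGD. Four lemmas are proved in the appendices.

## 2 Preliminaries on $f$-Differential Privacy

**Trade-off function.** For probability measures $P$ and $Q$, let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$. An algorithm is $f$-DP if its output laws on any two neighboring datasets satisfy $T(P,Q)\ge f$. For $f=T(P,Q)$ we write $f^{-1}=T(Q,P)$, and we call $f$ symmetric if $f=f^{-1}$. The Gaussian curves are $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$.

**Duality to $(\varepsilon,\delta)$-DP.** For $\varepsilon\in\mathbb R$, put $\delta_f(\varepsilon)=\int(dQ-e^\varepsilon dP)_+$. Convex duality [DRS22] gives
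$$f(\alpha)=\sup_{\varepsilon\in\mathbb R}\{1-\delta_f(\varepsilon)-e^\varepsilon\alpha\}.\tag{1}$$

**Le Cam distance.** Let
$$\Delta(f,g)=\sup_{\varepsilon\in\mathbb R}\frac{|\delta_f(\varepsilon)-\delta_g(\varepsilon)|}{1+e^\varepsilon}.$$
This is the largest difference in Bayes error over all priors, and it is the Le Cam distance between the two binary experiments [Tor70]. In privacy it is known as the symmetrized $\Delta$-divergence and is used to measure the regret of a reported guarantee [KKB+24, GKK+25]. It is at most $\sup_\alpha|f(\alpha)-g(\alpha)|$.

**Composition.** The tensor product is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$. A composition of $n$ algorithms, each of which is $f$-DP, is $f^{\otimes n}$-DP [DRS22].

**Definition 1.** A trade-off function $g$ is *infinitely divisible* if for every $k$ it equals $g_k^{\otimes k}$ for some trade-off function $g_k$. The set of such functions is denoted by $\mathcal I$.

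**Hellinger measure.** For a measure $m$ on $\mathbb R$, write $\hat m(z)=\int e^{zx}dm(x)$. Let $m_f$ be the image of $\sqrt{dP\,dQ}$ under $\log(dQ/dP)$, and let $K(x)=e^{-|x|/2}$. Then
$$1-\delta_f(\varepsilon)=\int\min(dQ,e^\varepsilon dP)=e^{\varepsilon/2}(K*m_f)(\varepsilon).\tag{2}$$
The distribution $K/4-K''$ is the unit mass at 0, so $f$ determines $m_f$.

Call $m$ *admissible* if $\hat m(\pm1/2)\le1$. Every $m_f$ is admissible. Conversely, an admissible $m$ comes from $P=e^{-x/2}m$ and $Q=e^{x/2}m$, completed by atoms at $-\infty$ and $+\infty$ respectively.

Tensor products correspond to convolutions, and inversion corresponds to reflection. Hence $g\in\mathcal I$ if and only if $m_g$ is an admissible multiple, possibly zero, of an infinitely divisible probability law. With $\rho=m_f(\mathbb R)$ and $h=1-\rho$, admissibility gives
$$\int(\cosh(x/2)-1)\,dm_f\le h.\tag{3}$$

**Notation.** The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. The unit mass at $x$ is $\mathbb I_x$. The compound Poisson law with finite Lévy measure $\nu$ is $\mathrm{CP}(\nu)$. The difference of two independent copies of $X$ is $\tilde X$.

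## 3 Infinitely Divisible Approximation

Our main result is the following.

**Theorem 1.** *Let $f$ be any trade-off function and let $n\ge1$.*

*(a) There is $g\in\mathcal I$ such that*
$$|\delta_{f^{\otimes n}}(\varepsilon)-\delta_g(\varepsilon)|\le Ce^{\varepsilon/2}n^{-4/5}\qquad(\varepsilon\in\mathbb R),$$
*and the same bound holds for the inverses of $f^{\otimes n}$ and $g$. In particular, $\Delta(f^{\otimes n},g)\le Cn^{-4/5}$.*

*(b) If $\alpha+f^{\otimes n}(\alpha)\ge\beta>0$ for all $\alpha$, then there is $g\in\mathcal I$ with*
$$\sup_{0\le\alpha\le1}|f^{\otimes n}(\alpha)-g(\alpha)|\le C_\beta\, n^{-4/5},$$
*where $C_\beta$ depends only on $\beta$.*

The proof removes the jumps of the privacy loss one dyadic scale at a time, starting with the largest. Each scale is approximated by a contracted compound Poisson law. We stop when all remaining jumps are at most about $n^{-1/5}$ times the remaining standard deviation. The remainder is approximated by making some of its jumps deterministic.

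### 3.1 Technical Details

For probability laws $A,A'$, let $d(A,A')$ be the supremum of $|\int k\,d(A-A')|$ over bounded Lipschitz functions $k$ whose derivative has total variation at most 1. This distance is convex, does not increase under convolution, and scales linearly under dilation.

Such a function $k$ is an affine function plus a signed mixture of hinges. So if $A$ and $A'$ have equal means and finite variances, then
$$d(A,A')\le\sup_s\Big|\int(x-s)_+\,d(A-A')\Big|=\sup_s\Big|\frac1{2\pi}\int e^{-its}\,\frac{\hat A(it)-\hat A'(it)}{t^2}\,dt\Big|.\tag{4}$$

The first lemma is a form of Esseen's concentration inequality [Ess68].

**Lemma 1 (Smoothing).** *For a finite measure $\nu$, put*
$$R(t)=\int(1-\cos tx)\,d\nu,\qquad B(r)=\int\min(x^2,r^2)\,d\nu,\qquad \omega(r)=\frac{r^2}{\sqrt{B(r)}}.$$
*Then $\int e^{-R(t)}\min(r^2,t^{-2})\,dt\lesssim\omega(r)$. If a law $A$ satisfies $|\hat A(it)|\le e^{-R(t)}$, then it gives mass at most $Cr/\sqrt{B(r)}$ to every interval of length $r$.*

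In the next two lemmas, $V$ is a probability law and $W=((1-p)\mathbb I_0+pV)^{*N}$.

**Lemma 2 (Splitting).** *Let $U$ be a centered law on $[-1,1]$ with variance $v$. Let $p\le1/2$, $G=(1-p)U+pV$ and $N'=N-\lfloor Np\rfloor$. Then*
$$d(G^{*N},W*U^{*N'})\lesssim\sqrt{pv}.$$
*For real $|\theta|\le1$ with $\hat V(\theta)<\infty$,*
$$\hat W(\theta)\hat U(\theta)^{N'}\le\hat G(\theta)^N\exp\{v+2Npv|\hat V(\theta)-1|\}.$$

**Lemma 3 (Contraction).** *Suppose $V$ is supported on $\{a/8\le|x|\le2a\}$, where $a\le1$, and $p\le1/20$. Then there is an infinitely divisible law $D$ with*
$$d(W,D)\lesssim ap,\qquad|\log\hat D(\theta)-\log\hat W(\theta)|\lesssim Np^2a^3\quad(|\theta|\le1).$$

**Lemma 4 (Deterministic jumps).** *Let $N$ exceed an absolute constant, and put $a=N^{-1/5}$. Let $U$ be a centered law on $[-a,a]$ with variance $1/N$. Then there is an infinitely divisible law $D$ with $d(U^{*N},D)\lesssim a^4$ and*
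$$|\log\hat D(z)-N\log\hat U(z)|\lesssim a^4(|z|^2+|z|^4)\qquad(z\in\mathbb C,\ |z|\le1/(2a)).\tag{5}$$

The bounds on transforms are needed to make the final approximation admissible.

### 3.2 Error Analysis

**Proposition 1.** *Let $n$ exceed an absolute constant, let $1\le\kappa\le\log^2n$, and let $\Theta\subset[-1,1]$. Suppose a law $F$ satisfies*
$$\int\min(x^2,1)\,dF\le\frac\kappa n,\qquad\int_{|x|>1/2}e^{\theta x}\,dF\le\frac\kappa n\quad(\theta\in\Theta).$$
*Then there is an infinitely divisible law $D$ such that, with $\eta=C\kappa^2n^{-4/5}$,*
$$\Big|\int k\,d(F^{*n}-D)\Big|\le\eta,\qquad\hat D(\theta)\le e^\eta\hat F(\theta)^n\quad(\theta\in\Theta).$$
*Here $k$ is any Lipschitz function with $|k|\le1$ whose derivative has total variation at most 2.*

*Proof.* We repeatedly replace one convolution factor by another. The errors against $k$ add, and so do the increases in the logarithm of the transform. Point masses are infinitely divisible, so we may translate factors freely.

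*Large jumps.* Write $F=(1-p)U_0+pV$, where $U_0$ is $F$ conditioned on $[-1/2,1/2]$, and translate so that $U_0$ is centered. Then $U_0$ is supported on $[-1,1]$ and has variance $v_0\le2\kappa/n$. Also $p\le4\kappa/n$ and $p|\hat V(\theta)-1|\lesssim\kappa/n$.

Apply Lemma 2, and then replace $W$ by $\mathrm{CP}(npV)$. The second replacement has total variation norm at most $2np^2$. It increases the log-transform by at most $np^2|\hat V(\theta)-1|^2$. Both kinds of error so far are $O(\kappa^2/n)$. The factor $U_0^{*N_0}$ remains, where $N_0=n-\lfloor np\rfloor$.

*Intermediate jumps.* At stage $j$ the remaining factor is $U_j^{*N_j}$. Here $U_j$ is centered, has variance $v_j$, and is supported on $[-a_j,a_j]$ with $a_j=2^{-j}$. We maintain $N_j\ge n/2$ and $v_j\le4\kappa/n$. Put $s_j^2=N_jv_j$. We stop if
$$a_j\le s_jN_j^{-1/5}\qquad\text{or}\qquad a_j\le n^{-2}.$$

Otherwise $v_j\le2a_j^2n^{-3/5}$. The probability $p_j=U_j(|x|>a_j/4)$ then satisfies
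$$p_j\le16v_j/a_j^2\le32n^{-3/5}.$$
The conditional mean of $U_j$ on $[-a_j/4,a_j/4]$ is at most $2p_ja_j\le a_j/8$ in absolute value. After subtracting this mean, $U_j$ becomes $(1-p_j)U_{j+1}+p_jV_j$. The law $U_{j+1}$ is centered and supported on $[-a_{j+1},a_{j+1}]$, and $V_j$ is supported on $\{a_j/8\le|x|\le2a_j\}$. We apply Lemma 2 and then Lemma 3.

There are $O(\log n)$ stages. At each one, $N_{j+1}\ge(1-p_j)N_j$ and $v_{j+1}\le v_j/(1-p_j)$, so the two maintained bounds persist.

Stage $j$ costs $C(\sqrt{p_jv_{j+1}}+a_jp_j)\lesssim v_j/a_j$ in the distance $d$. It costs $O(\kappa/n+\kappa v_j/a_j)$ in the log-transform. Since the $a_j$ are dyadic,
$$\sum_j\frac{v_j}{a_j}\lesssim\sum_j\min\Big(\frac\kappa{na_j},\ a_jn^{-3/5}\Big)\lesssim\sqrt\kappa\,n^{-4/5}.$$

*Small jumps.* If we stop with $a_j\le n^{-2}$, we replace the remaining factor by $\mathbb I_0$. This costs at most $s_j\le n^{-3/2}$ in $d$, and by Jensen's inequality it does not increase the transform. Otherwise we divide by $s_j$ and apply Lemma 4. Since $s_j\le2\sqrt\kappa\le2\log n$, inequality (5) applies at $z=\theta s_j$. Both errors are $O(\kappa^2n^{-4/5})$. ∎

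*Proof of Theorem 1.* We may assume that $n$ is large, in terms of $\beta$ in part (b). Let $m=m_f$, and let $\rho,h$ be as in (3).

(a) By (2), it suffices to find $g\in\mathcal I$ with $\|K*(m^{*n}-m_g)\|_\infty\lesssim n^{-4/5}$. If $nh\ge\log n$, then $m^{*n}$ has mass at most $1/n$, and $m_g=0$ works.

Otherwise, by (3), Proposition 1 applies to $F=m/\rho$ with $\Theta=\{\pm1/2\}$ and $\kappa=C(1+nh)$. The measure $m_g=e^{-\eta}\rho^nD$ is admissible, so it defines $g\in\mathcal I$. Taking $k$ to be a translate of $K$ gives
$$\|K*(m^{*n}-m_g)\|_\infty\le2\rho^n\eta\lesssim e^{-nh}(1+nh)^2n^{-4/5}\lesssim n^{-4/5}.$$

(b) Here $\beta\le(K*m^{*n})(0)\le e^{-nh}$, so $nh\le\log(1/\beta)$. The number $\rho_1=\hat m(1/2)$ lies in $[1-2h,1]$. By (3), Proposition 1 applies to $F=e^{x/2}m/\rho_1$ with $\Theta=\{-1\}$ and $\kappa=C(1+nh)$.

The measure $m_g=e^{-\eta}\rho_1^ne^{-x/2}D$ is admissible. Exponential tilting preserves infinite divisibility, so $g\in\mathcal I$. Taking $k(x)=\min(1,e^{\varepsilon-x})$ gives $|\delta_{f^{\otimes n}}(\varepsilon)-\delta_g(\varepsilon)|\le2\eta$ for all $\varepsilon$. Now use (1). ∎

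### 3.3 Symmetric Trade-off Functions

When $f$ is symmetric, no repair is needed. Let $\mathrm{Poi}_n(f)\in\mathcal I$ describe a Poisson$(n)$ number of compositions, with that number revealed. Its Hellinger measure is $e^{-n}\sum_jn^jm_f^{*j}/j!$.

**Theorem 2.** *Every symmetric trade-off function $f$ satisfies $\Delta(f^{\otimes n},\mathrm{Poi}_n(f))\le C/n$.*

*Proof.* The function $\varphi(t)=\hat m_f(it)$ is real. By (2) and Fourier inversion, the distance is at most
$$\frac1{2\pi}\int\frac{|\varphi^n-e^{n(\varphi-1)}|}{t^2+1/4}\,dt.$$
The numerator is at most $1/n$ where $\varphi\ge0$, and at most $e^{-n}+|\varphi|^n$ elsewhere. It remains to bound $\int_{|t|>t_1}|\varphi|^nt^{-2}dt$ when $\varphi$ takes negative values, where $t_1$ is its first positive zero.

Let $X$ have law $m_f/\rho$. By (3),
$$1=\mathbb E(1-\cos t_1X)\le4t_1^2h/\rho.$$
Also $1=\mathbb E(1-\cos t_1\tilde X)\le2t_1^2\,\mathbb E\min(\tilde X^2,t_1^{-2})$, and
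$$|\varphi(t)|^n\le\rho^n\exp\{-\tfrac n2\mathbb E(1-\cos t\tilde X)\}.$$
Lemma 1 with $r=1/t_1$ therefore bounds the remaining integral by
$$\frac{C\rho^n}{t_1\sqrt n}\lesssim\frac{e^{-nh/2}\sqrt{nh}}n\lesssim\frac1n.\qquad∎$$

## 4 Matching Lower Bounds

**Theorem 3.** *For all large $n$ the following hold.*

*(a) There is a trade-off function $f_n$ between two Bernoulli laws, with likelihood ratio between $e^{-n^{-1/5}}$ and $e^{n^{-1/5}}$, such that $\Delta(f_n^{\otimes n},g)\ge cn^{-4/5}$ for every $g\in\mathcal I$.*

*(b) The symmetric trade-off function $f_n$ of $(n^{-1/2},0)$-DP satisfies $\Delta(f_n^{\otimes n},g)\ge c/n$ for every $g\in\mathcal I$.*

The compositions in (a) converge to $G_1$, so both parts of Theorem 1 are sharp.

Binomial laws are also the classical source of lower bounds in Kolmogorov's problem [Mes61, Pre83]. There an approximation must reproduce the positions of the atoms. Here atoms may move, so we must measure the cost of changing the lattice spacing. The proof shows that too good an approximation would produce an integer strictly between 0 and 1.

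*Proof of (a).* Put
$$\lambda=\lceil n^{2/5}\rceil,\qquad a=\lambda^{-1/2},\qquad p=\lambda/n,$$
so that $p\sim a^3$ and $\lambda p\sim a$. Let $f_n$ be the trade-off function between the Bernoulli laws with odds $e^{-a/2}p/(1-p)$ and $e^{a/2}p/(1-p)$.

Let $A$ be the law of $a(J-\lambda)$, where $J\sim\mathrm{Bin}(n,p)$. Then $m_{f_n}^{*n}=\rho^n\,\mathbb I_{x_n}*A$ for some $x_n$. We have $\hat A(z)\to e^{z^2/2}$ locally uniformly, and $\hat m_{f_n}(\pm1/2)=1$. Hence $\rho^n\to e^{-1/8}$ and $x_n\to0$.

Suppose that along a subsequence there are $g\in\mathcal I$ with $\Delta(f_n^{\otimes n},g)=o(a^4)$. Write $m_g=\rho^n\,\mathbb I_{x_n}*A'$. Admissibility gives
$$\int\cosh(x/2)\,dA'\le\int\cosh(x/2)\,dA.\tag{6}$$
For smooth, rapidly decaying $\psi$, we have $\psi=K*(\psi/4-\psi'')$. So (2) gives, uniformly in $\psi$,
$$\Big|\int\psi\,d(A'-A)\Big|\le o(a^4)\int(|\psi|+|\psi''|)e^{|x|/2}dx.\tag{7}$$
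Below, $\tilde O(x)$ denotes a quantity bounded by $n^{o(1)}x$.

**Step 1: rough estimates.** Let $L=(\log n)^{2/3}$. Let $\chi$ be a smooth cutoff with bounded derivatives, equal to 1 on $[-L,L]$ and to 0 outside $[-L-1,L+1]$. A Chernoff bound gives $\int(1-\chi)\cosh(x/2)\,dA\le e^{-L^2/3}$. By (6), and by (7) for $\psi=\chi\cosh(x/2)$, the same integral against $A'$ is $\tilde O(a^4)$. Applying (7) to $\chi e^{zx}$ now yields
$$\hat A'(z)-\hat A(z)=\tilde O(a^4)(1+|z|^2)\qquad(|\operatorname{Re}z|\le1/2).\tag{8}$$

Thus $A'$ is a nonzero multiple of an infinitely divisible law with finite variance. By Kolmogorov's representation, $\hat A'(iu)=e^{\Psi(u)}$, where
$$\Psi(u)=b_0+ib_1u+\int\frac{e^{iuy}-1-iuy}{y^2}\,dH(y)$$
and $H$ is a finite positive measure. Put
$$\Psi_0(u)=\lambda(e^{iau}-1-iau)-\frac{\lambda p}2(e^{iau}-1)^2,\qquad\Omega=\Psi-\Psi_0.$$
For $|u|\le\log n$ we have $\log\hat A(iu)=\Psi_0(u)+\tilde O(a^7)$. By (8), $\Omega=\tilde O(a^4)$ on the complex disk $|u|\le1/4$. Cauchy's estimates give $\Omega^{(j)}(0)=\tilde O(a^4)$ for $j\le6$. In particular,
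$$b_1=\tilde O(a^4),\qquad H(\mathbb R)=1-p+\tilde O(a^4),\qquad\int y^4dH=\tilde O(a^4).\tag{9}$$

The next two steps remove the factor $n^{o(1)}$ from two particular quantities. Let $P$ be a polynomial with bounded degree and coefficients. The function $\psi(x)=\int P(u)e^{-u^2/2}e^{i(T+u)x}du$ is $e^{iTx}e^{-x^2/2}$ times a polynomial. So (7) gives
$$\int P(u)e^{-u^2/2}\,(\hat A'-\hat A)(i(T+u))\,du=o(a^4)(1+T^2).\tag{10}$$
The range $|u|>\log n$ contributes less than any power of $1/n$ to this integral.

**Step 2: the jumps lie near $0$ and $a$.** Let $\mathcal L=\partial^2(\partial-ia)^2$ and $dH_1=(y-a)^2dH$. For real $u$,
$$\mathcal L\Omega(u)=\int e^{iuy}dH_1(y)+2\lambda pa^4e^{2iau}.$$
The last term is $O(a^5)$. Setting $u=0$ shows that $H_1(\mathbb R)=\tilde O(a^4)$. Hence $\mathcal L\Omega=\tilde O(a^4)$ on all of $\mathbb R$. Integrating four times gives $\Omega^{(j)}(u)=\tilde O(a^4)(1+u^4)$ for $j\le3$.

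For $|u|\le\log n$ we have $\hat A(iu)=e^{-u^2/2}+\tilde O(a)$, and therefore
$$(\hat A'-\hat A)(iu)=e^{-u^2/2}\Omega(u)+\tilde O(a^5).$$
Use (10) with $T=0$ and $P(u)=e^{u^2}\partial^2(\partial+ia)^2e^{-u^2}$, and integrate by parts. This gives
$$o(a^4)=\int e^{-u^2}\mathcal L\Omega(u)\,du=\sqrt\pi\int e^{-y^2/4}dH_1+O(a^5).$$
Since $H_1$ is positive, we conclude that
$$H_1([-1,1])=o(a^4),\qquad H_1(\mathbb R)=\tilde O(a^4).\tag{11}$$

**Step 3: the lattice.** Let $T=2\pi/a$ and $\Xi(u)=\Psi(T+u)-\Psi(u)$. The law $A$ is supported on $a\mathbb Z$, so $\hat A(iu)$ has period $T$. By (8), $e^{\Xi}=1+\tilde O(a^2)$ on the disk $|u|\le1/4$. Hence there is an integer $k$ with $\Xi-2\pi ik=\tilde O(a^2)$ on that disk. The first three Taylor coefficients $\xi_0,\xi_1,\xi_2$ of $\Xi-2\pi ik$ are $\tilde O(a^2)$.

In particular, $\int(1-\cos Ty)y^{-2}dH=-\operatorname{Re}\xi_0=\tilde O(a^2)$. By the Cauchy–Schwarz inequality and (9), for real $u$,
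$$|\Xi'''(u)|\le\int|y|\,|e^{iTy}-1|\,dH=\tilde O(a^3).$$
It follows that, for $|u|\le\log n$,
$$(\hat A'-\hat A)(i(T+u))=e^{-u^2/2}(\xi_0+\xi_1u+\xi_2u^2)+\tilde O(a^3).$$
Now (10) with $P(u)=u$ gives $\xi_1=o(a^2)$.

**Step 4: an impossible integer.** For a smooth function $w$ with a double zero at 0, write $\langle w\rangle=\int w(y/a)y^{-2}dH(y)$. Put $s(x)=\sin(2\pi x)/(2\pi)$. From (9) and the estimates for $\operatorname{Im}\xi_0$, $\operatorname{Re}\xi_1$ and $\operatorname{Re}\xi_0$, we obtain in turn
$$\langle x^2\rangle=\lambda-\lambda p+o(a),\qquad\langle s-x\rangle=k+o(a),$$
$$\langle xs\rangle=o(a),\qquad\langle1-\cos2\pi x\rangle=o(a).$$
Define $q(x)=x^2+(s-x)-2xs+(1-\cos2\pi x)$. Since $\lambda p\sim a$,
$$\lambda+k=\langle q\rangle+a+o(a).\tag{12}$$

We claim that $q\ge0$. Since $q(1-x)=q(x)$, it suffices to consider $x\le1/2$. Write
$$q=(s-x)^2+(s-x)-s^2+(1-\cos2\pi x).$$
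For $x\le0$, use $s\ge x$ and $s^2\le1-\cos2\pi x$. For $0\le x\le1/2$, use $x-s\le4x^2$, $s^2\le x^2$ and $1-\cos2\pi x\ge8x^2$. This proves the claim.

The function $q$ has double zeros at 0 and 1 and grows quadratically. Hence $q(x)\lesssim x^2(x-1)^2/(1+x^2)$. By (11),
$$0\le\langle q\rangle\lesssim a^{-4}\int\frac{dH_1(y)}{1+y^2/a^2}\to0.$$
So (12) places the integer $\lambda+k$ strictly between 0 and 1 for large $n$, a contradiction. ∎

*Proof of (b).* Now $m_{f_n}^{*n}=\rho^nA$ with $\hat A(iu)=\cos^n(u/\sqrt n)$. Suppose the distance is $o(1/n)$ along a subsequence. Repeat Steps 1 and 2 with $1/n$ in place of $a^4$, and with
$$\Psi_0(u)=-\frac{u^2}2-\frac{u^4}{12n},\qquad\mathcal L=\partial^4,\qquad dH_1=y^2dH.$$
Then $\mathcal L\Omega(u)=\int e^{iuy}dH_1+2/n$. For $|u|\le\log n$ we have $(\hat A'-\hat A)(iu)=e^{-u^2/2}\Omega(u)+\tilde O(n^{-2})$. Step 2 therefore gives
$$\int e^{-y^2/4}dH_1+\frac2n=o(1/n),$$
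which is impossible because $H_1$ is positive. ∎

## 5 Privacy Guarantees for Noisy SGD

One step of noisy SGD, with sampling rate $p$ and noise scale $\sigma$, has the asymmetric trade-off function
$$f_{p,\sigma}=T\big(\mathcal N(0,1),\ (1-p)\mathcal N(0,1)+p\,\mathcal N(1/\sigma,1)\big).$$
The guarantee for $n$ steps is determined by $f_{p,\sigma}^{\otimes n}$ and its inverse [BDLS20]. Theorem 1(a) approximates both to order $n^{-4/5}$, uniformly in $p$ and $\sigma$.

Gaussian curves alone admit no such uniform statement, at any rate. The following example rests on the local power-law behavior of the lognormal tail, which is familiar from sums of random exponentials [BBM05].

**Proposition 2.** *Fix $1<\gamma<2$, and let $\phi$ be the standard normal density. Define $\mu>0$ by $n\phi(\gamma\mu)=\mu$, and put $\sigma=1/\mu$ and $p=e^{-(\gamma-1/2)\mu^2}$. Then*
$$\liminf_{n\to\infty}\ \inf_{\mu'\ge0}\Delta(f_{p,\sigma}^{\otimes n},G_{\mu'})>0.$$

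*Proof.* Under the null, the likelihood ratio of one step is $1-p+Y$. Here $Y=e^{\mu Z-\gamma\mu^2}$, with $Z$ standard normal. The variable $Y$ has mean $p$ and density $n^{-1}y^{-\gamma-1}e^{-(\log y)^2/(2\mu^2)}$. Also $np^2\to0$, because $\gamma^2/2-2\gamma+1<0$.

Fix $0<s<1$. Put $Y'=Y/(1-p)$ and $I=\mathbb E[(1+Y')^s-1-sY']$. Then $I=O(1/n)$ and $\log\mathbb E(1-p+Y)^s=I+O(p^2+I^2)$. By dominated convergence,
$$n\log\hat m_{f_{p,\sigma}}(s-\tfrac12)\longrightarrow\int_0^\infty\big((1+y)^s-1-sy\big)y^{-\gamma-1}dy.$$
So the Hellinger measures of the compositions converge weakly to a nonzero measure. By (2), the compositions converge in $\Delta$.

The limiting exponent is analytic for $s<\gamma$ and diverges as $s\uparrow\gamma$. It is therefore not quadratic, and the limit is not Gaussian. The Gaussian curves, together with the zero function, form a compact set for $\Delta$, which proves the claim. ∎

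## References

[Ara81] T. V. Arak. On the convergence rate in Kolmogorov's uniform limit theorem, I and II. *Theory Probab. Appl.* 26, 1981.

[AZ88] T. V. Arak and A. Yu. Zaitsev. *Uniform Limit Theorems for Sums of Independent Random Variables.* Proc. Steklov Inst. Math. 174, 1988.

[BBM05] G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

[BDLS20] Z. Bu, J. Dong, Q. Long and W. J. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.

[DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DRS22] J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.

[Ess68] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

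[GKK+25] J. F. Gomez, B. Kulynych, G. Kaissis, F. P. Calmon, J. Hayes, B. Balle and A. Honkela. Gaussian DP for reporting differential privacy guarantees in machine learning. arXiv:2503.10945.

[GLW21] S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.

[JMS85] A. Janssen, H. Milbrodt and H. Strasser. *Infinitely Divisible Statistical Experiments.* Springer, 1985.

[KKB+24] G. Kaissis, S. Kolek, B. Balle, J. Hayes and D. Rueckert. Beyond the calibration point: mechanism comparison in differential privacy. *ICML*, 2024.

[Kol56] A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* 1, 1956.

[LC74] L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2, 1974.

[LC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

[Mam86] E. Mammen. The statistical information contained in additional observations. *Ann. Statist.* 14, 1986.

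[Mes61] L. D. Meshalkin. On the approximation of distributions of sums by infinitely divisible laws. *Theory Probab. Appl.* 6, 1961.

[PMK25] A. Pandey, A. Maleki and S. Kulkarni. Infinitely divisible privacy and beyond I: resolution of the $s^2=2k$ conjecture. Preprint, 2025.

[Pre83] E. L. Presman. Approximation of binomial distributions by infinitely divisible ones. *Theory Probab. Appl.* 28, 1983.

[Tor70] E. N. Torgersen. Comparison of experiments when the parameter space is finite. *Z. Wahrsch. Verw. Gebiete* 16, 1970.

[WGZ+22] H. Wang, S. Gao, H. Zhang, M. Shen, W. J. Su and J. Wu. Edgeworth Accountant: an analytical approach to differential privacy composition. arXiv:2206.04236.

[ZDLS20] Q. Zheng, J. Dong, Q. Long and W. J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020. arXiv:2003.04493.

## Appendix A: Smoothing and Splitting

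### A.1 Proof of Lemma 1

By scaling, take $r=1$, and write $B=B(1)$. Apply Jensen's inequality with the probability measure $\min(x^2,1)\,d\nu/B$. It bounds $e^{-R(t)}$ by an average over $x$ of
$$\exp\{-B(1-\cos tx)/\min(x^2,1)\}.$$
Over one period in $t$, this function has integral at most $C/(\max(1,|x|)\sqrt B)$. A unit interval is covered by $O(\max(1,|x|))$ periods. So $e^{-R}$ has integral $O(B^{-1/2})$ over every unit interval. Summing over intervals gives the first claim.

The second claim follows from Esseen's inequality [Ess68], which states that $A(I)\le Cr\int_{|t|\le1/r}|\hat A(it)|\,dt$ for every interval $I$ of length $r$. ∎

Multiplying $\nu$ by a constant shows that the lemma also holds with $e^{-cR}$ in place of $e^{-R}$.

### A.2 Proof of Lemma 2

Let $X\sim U$ and $S_j\sim U^{*j}$ be independent, where $j\ge1$. By Jensen's inequality,
$$\begin{aligned}0&\le\mathbb E(S_j+X-s)_+-\mathbb E(S_j-s)_+\\&\le\mathbb E(S_j+\tilde X-s)_+-\mathbb E(S_j-s)_+=\tfrac12\mathbb E(|\tilde X|-|S_j-s|)_+.\end{aligned}$$
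We have $|\hat U(it)|^j\le\exp\{-\frac j2\mathbb E(1-\cos t\tilde X)\}$. Put $H(r)=\mathbb E[\tilde X^2;|\tilde X|\le r]$. Conditioning on $\tilde X$ and using Lemma 1, we bound the last expression by
$$\frac C{\sqrt j}\int\frac{dH(r)}{\sqrt{H(r)}}\le\frac{2C\sqrt{2v}}{\sqrt j}.$$
Also $d(U,\mathbb I_0)\le\sqrt v$. Summing these bounds gives
$$d(U^{*j},U^{*k})\lesssim\sqrt v\,|\sqrt j-\sqrt k|\le|j-k|\sqrt{v/k}.$$

Let $J\sim\mathrm{Bin}(N,p)$. Then $G^{*N}=\mathbb E[V^{*J}*U^{*(N-J)}]$ and $W=\mathbb E[V^{*J}]$. Since $N'\ge N/2$ and $\mathbb E|J-\lfloor Np\rfloor|\le2\sqrt{Np}$, the first claim follows.

For the second claim, put $x=p(\hat V(\theta)-1)\ge-1/2$ and $y=(1-p)(\hat U(\theta)-1)$. Since $1\le\hat U(\theta)\le1+v$, we have $0\le y\le v$ and
$$\hat U(\theta)^{N'}\le e^v\hat U(\theta)^{N(1-p)}\le e^v(1+y)^N.$$
Finally, $(1+x)(1+y)\le(1+x+y)e^{2|x|v}$, and $1+x+y=\hat G(\theta)$. ∎

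## Appendix B: Proof of Lemma 3

By scaling, take $a=1$. Put $\lambda=Np$, $\Pi=\mathrm{CP}(\lambda V)$ and $m_j=\int x^jdV$. Translate $W$ and $\Pi$ by their common mean $\lambda m_1$, so that both are centered. Let $S\sim\Pi$, and let $D$ be the law of $\vartheta S$, where $\vartheta=(1-pm_1^2/m_2)^{1/2}$.

For complex $|z|\le1$, Taylor expansion shows that both $\log\hat W(z)$ and $\log\hat D(z)$ equal
$$\log\hat\Pi(z)-\tfrac12\lambda pm_1^2z^2+O(\lambda p|z|^3).\tag{13}$$
After undoing the scaling, this is the claim about transforms.

Let $R(t)=\lambda\int(1-\cos tx)\,dV$. Since $\lambda|\hat V(it)-1|^2\le2R(t)$,
$$|\hat W(it)|\le e^{-R/2},\qquad|\hat W(it)-\hat\Pi(it)|\le2pRe^{-R/2}\lesssim p.\tag{14}$$
Take a smooth even cutoff $\chi$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Split the integral in (4) using $\chi$ and $1-\chi$.

For $|t|\le1$ we have $R(t)\ge c\lambda t^2$. By (13), the part with $\chi$ is at most $C\lambda p\int|t|e^{-c\lambda t^2}dt\lesssim p$.

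In the part with $1-\chi$, the difference $W-\Pi$ contributes $O(p)$, by (14). The difference $\Pi-D$ contributes $\mathbb E\psi(S-s)-\mathbb E\psi(\vartheta S-s)$, where
$$\psi(x)=\frac1{2\pi}\int e^{itx}\,\frac{1-\chi(t)}{t^2}\,dt.$$
Here $\psi''$ is a Schwartz function of integral 1, minus $\mathbb I_0$. Hence $|\psi'(x)|\lesssim(1+x^2)^{-1}$. Since $1-\vartheta\le p$, this contribution is at most
$$p\sup_{\vartheta\le u\le1}\mathbb E|S\psi'(uS-s)|.$$

Write $S=S_1+S_2$ with independent, identically distributed halves. Then $\mathbb E|S_1|\lesssim\sqrt\lambda$. Lemma 1 gives $\sup_y\mathbb E|\psi'(uS_2-y)|\lesssim\lambda^{-1/2}$. Conditioning on each half in turn shows that the supremum above is $O(1)$. Thus $d(W,D)\lesssim p$. ∎

## Appendix C: Proof of Lemma 4

Let $X\sim U$, and recall that $N=a^{-5}$. By (4), it suffices to construct a centered $D$ that satisfies (5) and
$$\int|\hat D(it)-\hat U(it)^N|\,t^{-2}dt\lesssim a^4.$$

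### C.1 Choosing a center

Put $B_*(r)=\min_bN\,\mathbb E\min\{(X-b)^2,r^2\}$. The minimum is attained with $|b|\le a$. The function $B_*$ is continuous, and $r^2/(4a^2)\le B_*(r)\le1$ for $0<r\le2a$. So there is $\tau\in[a^3/2,a^2]$ with $\tau^2=a^4\sqrt{B_*(\tau)}$.

Let $b$ attain the minimum at $\tau$. Let $\varphi$ be the characteristic function of $X-b$, and let $\nu$ be $N$ times its law. Define $R,B,\omega$ from $\nu$ as in Lemma 1. Then
$$\omega(\tau)=a^4,\qquad\omega(r)\le2ar\quad(r\le2a).$$
Moreover $\int_{|y|\le\tau}y\,d\nu=0$. Otherwise, moving $b$ to the conditional mean of $X$ on $\{|X-b|\le\tau\}$ would lower the minimum.

Put
$$\Lambda=\nu(|y|>\tau),\qquad M(r)=\int_{\tau<|y|\le r}|y|\,d\nu,\qquad M=M(2a).$$
We have $\Lambda\le B(\tau)/\tau^2=\tau^2a^{-8}\le aN$. Also $N|b|\le M$, and the Cauchy–Schwarz inequality gives $M^2\le\Lambda(1+Nb^2)$. For large $N$ these imply
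$$\int y^2d\nu=1+Nb^2\le2,\qquad N|b|\le M\le2\tau a^{-4}\le2a^{-2}.\tag{15}$$

Let $|t|\le1/\tau$ and $x=R(t)/N$. Then $x\le1-\cos1+2a\le1/2$. For $|u|\le1$ we have $|\sin u-u|\le(1-\cos u)/2$. Together with the centering, this gives $|\operatorname{Im}\varphi|\le x/2+\sqrt{2ax}$. Since $\operatorname{Re}\varphi=1-x$, it follows that
$$N(1-|\varphi(t)|^2)\ge R(t)\qquad(|t|\le1/\tau).\tag{16}$$

Conditioning on one copy of $X$ shows that $N\,\mathbb E\min(\tilde X^2,\tau^2)\ge B_*(\tau)$. Hence Lemma 1 gives
$$\int_{|t|>1/\tau}\big(e^{-N(1-|\varphi|^2)/2}+e^{-R/2}\big)t^{-2}dt\lesssim a^4.\tag{17}$$

For complex $|w|\le1$, both $|w|$ and $|e^{w-1}|$ are at most $e^{-(1-|w|^2)/2}$. Telescoping therefore gives
$$|w^N-e^{N(w-1)}|\le N|w-1|^2e^{-N(1-|w|^2)/4}.\tag{18}$$

Suppose first that $\int_{|y|\le\tau}y^2d\nu\ge1/2$. Then $R(t)\ge ct^2$ for $|t|\le1/\tau$, and $D=\mathrm{CP}(NU)$ works. Indeed, $N|\hat U(it)-1|^2\le t^4/N$, so (16)–(18) bound the required integral by $C/N+Ca^4$. The left side of (5) is $O(|z|^4/N)$.

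We may thus assume that
$$\int_{|y|>\tau}y^2d\nu\ge\frac12,\qquad\text{and hence}\qquad M\ge\frac1{4a}.\tag{19}$$

### C.2 The error of Poissonization

Start with the centered law $D_0=\mathbb I_{Nb}*\mathrm{CP}(\nu)$.

*Low frequencies.* Let $|z|\le1/(2a)$. Then
$$N\log\hat U(z)=N\,\mathbb E(e^{zX}-1-zX)+O(|z|^4/N),$$
and $\log\hat D_0(z)$ is the same expectation with $X-b$ in place of $X$. The terms of degree four and higher differ by
$$O\big(|z|^4N|b|\,\mathbb E(|X|^3+|b|^3)\big)=O(a^4|z|^4),$$
where we used $|b|\le2a^3$. Thus
$$\log\hat D_0(z)-N\log\hat U(z)=\gamma_2\frac{z^2}2+\gamma_3\frac{z^3}6+O(a^4|z|^4),\tag{20}$$
where $\gamma_2=Nb^2\le M^2/N$ and $|\gamma_3|=|3b+Nb^3|\le4M/N$.

*Middle frequencies.* Let $\mathcal M=\{t:1/(2a)\le|t|\le1/\tau\}$. For $t\in\mathcal M$, put $r=1/|t|$ and
$$E(t)=(1+R(t))^3\Big(\frac1{N\omega(r)}+ar\Big).$$
The values $\omega(r)$ and $\omega(2r)$ are comparable. Applying Lemma 1 on each dyadic range of $r$ in $[\tau,2a]$ gives
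$$\int_{\mathcal M}Ee^{-R/4}t^{-2}dt\lesssim\sum_{r\text{ dyadic}}\Big(\frac1N+ar\,\omega(r)\Big)\lesssim\frac{\log N}N+a^4\lesssim a^4.\tag{21}$$

We claim that on $\mathcal M$,
$$\frac{t^2M(r)^2}N+\frac{|t|MR}N+N|\varphi-1|^2\lesssim E.\tag{22}$$

For the first term, put $H=\int_{|y|\le r}y^2d\nu$, so that $H\le3r^2R$. We have both $M(r)\le H/\tau$ and $M(r)\le\sqrt{\Lambda H}$. Multiplying these gives $M(r)^2\le a^{-4}H^{3/2}$. Hence $t^2M(r)^2/N\lesssim arR^{3/2}$.

For the other terms, put $\Lambda_r=\nu(|y|>r)\le B(r)/r^2$. Each of $1$, $\Lambda_r$ and $|t|\sqrt{\Lambda_r}$ is $O(1/\omega(r))$. The claim now follows from
$$|t|M\le1+t^2M(r)^2+|t|\sqrt{2\Lambda_r},\qquad N|\varphi-1|\le\tfrac32R+|t|M(r)+\sqrt{2\Lambda_rR}.$$

Combining (16), (18), (21) and (22), we obtain
$$\int_{\mathcal M}|\hat D_0(it)-\hat U(it)^N|\,t^{-2}dt\lesssim a^4.\tag{23}$$
It remains to cancel $\gamma_2$ and $\gamma_3$ without losing (23).

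### C.3 Selecting blocks of jumps

Restrict $\nu/2$ to $(\tau,2a]$ and to $[-2a,-\tau)$. Cut each restriction, in order, into blocks of mass 3, splitting atoms if necessary. At most two pieces of smaller mass are left over.

Write block $i$ as $3W_i$, where $W_i$ is a probability law with mean $x_i$. It is supported on an interval of length $w_i$, and these intervals have disjoint interiors. Put
$$R_i(t)=\int(1-\cos ty)\,dW_i,\qquad J_i=\int_{\mathcal M}R_ie^{-R/2}t^{-2}dt.$$
Then $\sum_iw_i\le4a$ and $\sum_iR_i\le R$. Lemma 1 gives $\sum_iJ_i\lesssim\omega(2a)\lesssim a^2$.

Call block $i$ *good* if $w_i\le C_1\tau$ and $J_i\le C_1a^4$. At most $Ca^{-2}/C_1$ blocks are not good. Fix $C_1$ so large that these blocks and the leftover pieces account for at most half of each quantity in (19). Every point $y$ of a good block satisfies $|y|\le(1+C_1)|x_i|$. From now on, sums run over good blocks only. Thus
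$$1\lesssim\sum_ix_i^2\le1,\qquad M\lesssim\sum_i|x_i|\le M.$$

For a constant $C_2$, define
$$q_i=\frac{C_2}{N|x_i|}\sum_{j:\,|x_j|\le|x_i|}|x_j|.$$
Exchanging $i$ and $j$ in the double sums shows that, for large $C_2$,
$$\sum_iq_ix_i^2\ge\frac{C_2}{2N}\Big(\sum_i|x_i|\Big)^2\ge\gamma_2,\qquad\sum_iq_i|x_i|^3\ge\frac{C_2}{2N}\sum_i|x_i|\sum_ix_i^2\ge|\gamma_3|.\tag{24}$$
By (15), $q_i\le C_2M/(N|x_i|)\le2C_2a\le1$.

Assign to block $i$ the cost
$$c_i=x_i^4+a^4(w_i/\tau)^2+J_i\lesssim a^4.$$
We show that $\sum_iq_ic_i\lesssim a^4$. For the first two terms of the cost,
$$\sum_iq_ix_i^4\lesssim\frac{Ma}N\lesssim a^4,\qquad\sum_iq_i\frac{w_i^2}{\tau^2}\lesssim\frac M{N\tau}\sum_i\frac{w_i}{|x_i|}\lesssim a\int_\tau^{2a}\frac{dy}y\lesssim1.$$
For the third term, fix $t\in\mathcal M$ and consider two kinds of block.

- If $|x_i|>r/(1+C_1)$, then $q_i\lesssim|t|M/N$. These blocks contribute $O(|t|MR/N)$ to $\sum_iq_iR_i(t)$.
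- All the other blocks lie in $[-r,r]$. For them $q_i\lesssim M(r)/(N|x_i|)$ and $R_i\lesssim t^2x_i^2$. They contribute $O(t^2M(r)^2/N)$.

Hence (21) and (22) give $\sum_iq_iJ_i\lesssim a^4$.

We now round the weights $q_i$. Choose blocks in increasing order of $c_i/x_i^2$, until the sum of their $x_i^2$ first reaches $\sum_iq_ix_i^2$. With the last block taken fractionally, this choice minimizes cost among all weights in $[0,1]$ with that sum. So the chosen blocks cost at most $\sum_iq_ic_i+\max_ic_i$.

Do the same with $|x_i|^3$ in place of $x_i^2$, and let $S$ be the union of the two chosen sets. By (24),
$$\sum_Sx_i^2\ge\gamma_2,\qquad\sum_S|x_i|^3\ge|\gamma_3|,\qquad\sum_S(x_i^4+J_i)\lesssim a^4,\qquad\sum_Sw_i^2\lesssim\tau^2.\tag{25}$$

### C.4 Replacing the selected blocks

We use integer centering, a device that goes back to the approximation of binomial laws [Mes61, Pre83]. For $u,v\in[-1,1]$, let
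$$Y_{u,v}=2+Z_1+2Z_2-Z_3,$$
where $Z_1,Z_2,Z_3$ are independent Poisson variables with the nonnegative means
$$1+\frac{u-v}2,\qquad\frac{2+v}6,\qquad\frac23+\frac u2-\frac v6.$$
The variable $Y_{u,v}$ is integer-valued and infinitely divisible. Its first three cumulants are $3$, $3+u$ and $3+v$.

By (25), there are $u,v\in[-1,1]$ with $u\sum_Sx_i^2=-\gamma_2$ and $v\sum_S|x_i|^3=-\gamma_3$. Let $G_i$ be the law of $x_iY_{u,\,v\operatorname{sgn}x_i}$, and define
$$D=\mathbb I_{Nb}*\mathrm{CP}\Big(\nu-3\sum_SW_i\Big)*\mathop{\ast}_{i\in S}G_i.$$
This law is centered and infinitely divisible. At least half of $\nu$ is untouched, so $|\hat D(it)|\le e^{-R(t)/2}$. We check the three ranges of frequencies.

*Low frequencies.* For $|z|\le1/(2a)$,
$$\log\hat G_i(z)-3(\hat W_i(z)-1)=ux_i^2\frac{z^2}2+v|x_i|^3\frac{z^3}6+O(x_i^4|z|^4+w_i^2|z|^2).$$
Sum over $S$, and use (20), (25) and $\tau^2\le a^4$. This proves (5). For $|t|\le1/(2a)$ we have $R(t)\ge ct^2$. So by (16), both $|\hat D(it)|$ and $|\hat U(it)|^N$ are at most $e^{-ct^2}$. By (5), this range contributes $O(a^4)$.

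*Middle frequencies.* The variable $Y_{u,v}$ and a Poisson(3) variable are integer-valued, with equal means and bounded variances. Their characteristic functions at $\theta$ therefore differ by $O(1-\cos\theta)$. Also $|\hat W_i(it)-e^{itx_i}|\le t^2w_i^2$. It follows that
$$|\hat D(it)-\hat D_0(it)|\le e^{-R/2}\sum_S\big|\hat G_i(it)-e^{3(\hat W_i(it)-1)}\big|\lesssim e^{-R/2}\sum_S(R_i+t^2w_i^2).$$
By (25) and Lemma 1,
$$\int_{\mathcal M}|\hat D(it)-\hat D_0(it)|\,t^{-2}dt\lesssim\sum_SJ_i+\tau^2\int_{|t|\le1/\tau}e^{-R/2}dt\lesssim a^4+\omega(\tau)\lesssim a^4.$$
Together with (23), this range contributes $O(a^4)$.

*High frequencies.* By (17), the range $|t|>1/\tau$ contributes $O(a^4)$. This completes the proof. ∎
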